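# PRIMAL LOWER-NICE FUNCTIONS AS CONVEX COMPOSITES: AN INTRINSIC CHARACTERIZATION OF STRONG AMENABILITY AND A LOCAL NORMAL FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poliquin showed that the composition of a closed proper convex function with a $C^2$ mapping is primal lower-nice when the basic constraint qualification holds, and he extended Attouch's Theorem to primal lower-nice functions. We prove converses, all local and on $\mathbb R^n$. Every primal lower-nice function is convexly composite, with a metric qualification condition. The basic constraint qualification can be achieved exactly when the lineality space of the normal cone to the domain varies in a $C^1$ manner. In that case the function is a linear function plus a convex function composed with a $C^2$ *diffeomorphism*. The linear term can be omitted at noncritical points. With a $C^{1,1}$ diffeomorphism it can also be omitted at sharp minimizers, but in general not at tilt-stable minimizers. A uniform $C^{1,1}$ normal form holds along epi-convergent equi primal-lower-nice sequences whose domains do not lose dimension in the limit.

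## 1. Introduction

Much of the second-order theory of nonsmooth optimization is built on *convexly composite* functions. These have the local form $f=g\circ F$, where $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, proper and convex, and $F$ is a smooth mapping. The *basic constraint qualification* (b.c.q.) at $\bar x\in\operatorname{dom}f$ requires that no nonzero normal $y$ to $\operatorname{dom}g$ at $F(\bar x)$ satisfy $\nabla F(\bar x)^*y=0$. A function admitting such a representation with $F$ of class $C^2$ is called *strongly amenable* in [16]. We will say *$C^2$-amenable*, and *$C^{1,1}$-amenable* when $\nabla F$ is only required to be Lipschitz.

In 1991, Poliquin [10] isolated a subgradient property of these functions and called the functions that have it *primal lower-nice* (Definition 2.1). In [11] he extended Attouch's Theorem [1] to this class. From the extension he deduced that second-order epi-differentiability of $f$ is equivalent to proto-differentiability of $\partial f$, as Rockafellar [15] had shown for convex $f$. For later developments see [2, 4, 5, 12].

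In this work one passes from a representation to the subgradient property. We ask about the opposite direction. *Which primal lower-nice functions are convexly composite, and how simple can the inner mapping be made?*

Two special cases are understood. A finite function is $C^2$-amenable exactly when it is locally a convex function minus a quadratic [16, 10.33 and 10.36]. For indicator functions the question concerns sets of positive reach. Lytchak [7] proved that a $k$-dimensional set of positive reach is $C^{1,1}$-equivalent to a convex body near each point where its tangent cone is $k$-dimensional; see also [13, 14]. This is the closest predecessor of our results, and it essentially contains the $C^{1,1}$ part of Theorem 2.3 for indicators.

Applying Lytchak's theorem to an epigraph does not answer our question, because the resulting diffeomorphism mixes the variables with the values. For instance, the epigraph of $x^{1/3}$ has a smooth boundary, yet the function is not primal lower-nice at $0$. One must also allow for domains that are not closed, and for values and slopes that are unbounded near $\bar x$.

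Our first answer is that *every* primal lower-nice function is convexly composite (Theorem 2.1). The inner mapping is $x\mapsto(x,-|x|^2/2)$, and the outer function is the convex conjugate of the quadratic conjugate used in [9, 11]. The representation satisfies a metric qualification condition of the kind studied in [3, 8], and the existence of such a representation characterizes the class.

Whether the b.c.q. can be achieved depends only on the lineality space $L(x)$ of the normal cone to $\operatorname{dom}f$ at $x$. This is also the lineality space of $\partial f(x)$ when that set is nonempty. A primal lower-nice function is $C^{1,1}$-amenable exactly where $\dim L$ is locally constant, and $C^2$-amenable exactly where $L$ is of class $C^1$ (Theorem 2.3). In both cases one has locally
$$f(x)=g(\Phi(x))+\langle a,x\rangle ,$$
with $g$ convex on $\mathbb R^n$ and $\Phi$ a diffeomorphism of the corresponding class. Thus, by changing the outer function and splitting off a linear term, one can always replace the b.c.q. by invertibility of the Jacobian. We derive this from a statement about sequences (Theorem 2.2), which is a partial converse to [11, Proposition 2.3].

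Any $a\notin\partial f(\bar x)$ can serve in this formula. So an amenable function is convex in suitable coordinates near a noncritical point, just as a smooth function is linear in suitable coordinates. A different construction shows that any $a\in\operatorname{int}\partial f(\bar x)$ can also serve, with $\Phi$ of class $C^{1,1}$ (Theorem 2.4). Examples show that $C^{1,1}$ cannot be improved to $C^2$ there, and that for $a$ on the boundary of $\partial f(\bar x)$ even a $C^1$ diffeomorphism may fail to exist. We do not determine which boundary points are admissible.

We end with second-order epi-differentiation. For $C^2$-amenable functions, the normal form reduces this subject to the convex case.

## 2. Main results

All functions are lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$, and all convex outer functions are proper. We write $B_r$ for the open ball of radius $r$ about the origin and $\delta_S$ for the indicator of $S$. The sets of proximal, limiting and horizon subgradients are $\partial_pf$, $\partial f$ and $\partial^\infty f$, as in [16]. The regular normal cone to a set is the polar of its tangent cone.

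We say that $f_\nu$ *epi-converges to $f$ on* an open set $U$ if, for each $x\in U$, one has $\liminf f_\nu(x_\nu)\ge f(x)$ for all $x_\nu\to x$, and $f_\nu(x_\nu)\to f(x)$ for some $x_\nu\to x$.

**Definition 2.1.** A function $f$ is *primal lower-nice* at $\bar x$ if there are $c>0$ and an open ball $U$ centered at $\bar x$ such that
$$f(x')\ge f(x)+\langle u,x'-x\rangle-c(1+|u|)|x'-x|^2\tag{2.1}$$
for all $x,x'\in U$ and $u\in\partial_pf(x)$. A family is *equi primal-lower-nice* if one pair $c,U$ serves for all its members.

This is [11, Definition 2.1] with the parameter $t$ eliminated. By Taylor's formula, the property is preserved by adding a linear function and by a $C^{1,1}$ change of variables.

**Definition 2.2.** A local representation $f=g\circ F$, with $g$ convex, satisfies the *metric qualification condition* at $\bar x\in\operatorname{dom}f$ if there are $\kappa,\varepsilon>0$ such that
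$$\operatorname{dist}((x,\alpha),\operatorname{epi}f)\le\kappa\operatorname{dist}((F(x),\alpha),\operatorname{epi}g)\tag{2.2}$$
whenever $|x-\bar x|<\varepsilon$ and $\alpha>f(\bar x)-\varepsilon$.

We say that $f$ is *convex in $C^2$ coordinates* at $\bar x$ if $f=g\circ\Phi$ near $\bar x$, with $g$ convex on $\mathbb R^n$ and $\Phi$ a local $C^2$ diffeomorphism. The same language is used for $C^{1,1}$ and $C^1$.

For $x\in\operatorname{dom}f$, let $N_f(x)$ be the regular normal cone to $\operatorname{dom}f$ at $x$, and put
$$L_f(x)=N_f(x)\cap-N_f(x).$$
Thus $L_f(x)^\perp$ is the span of the tangent cone to $\operatorname{dom}f$ at $x$. Let $K_f(x)$ be the closed convex cone of pairs $(v,\beta)$ such that $(v,-\beta)$ is a regular normal to $\operatorname{epi}f$ at $(x,f(x))$. The next proposition collects standard facts.

**Proposition 2.1.** *Let $f$ satisfy (2.1) on $U$ and let $x\in U\cap\operatorname{dom}f$. Then $(v,\beta)\in K_f(x)$ if and only if $\beta\ge0$ and*
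$$\langle v,x'-x\rangle-\beta(f(x')-f(x))\le c(|v|+\beta)|x'-x|^2\quad\text{for all }x'\in U\cap\operatorname{dom}f.\tag{2.3}$$
*Moreover,*
$$\partial f(x)=\partial_pf(x)=\{u:(u,1)\in K_f(x)\},\qquad \partial^\infty f(x)=N_f(x)=\{v:(v,0)\in K_f(x)\}.$$
*On $U\cap\operatorname{dom}f$ the mapping $N_f$ has closed graph and $\dim L_f$ is upper semicontinuous.*

*Proof.* By [16, 8.9], the limiting normals to $\operatorname{epi}f$ at $(x,f(x))$ are the positive multiples of $(u,-1)$ with $u\in\partial f(x)$, together with the vectors $(v,0)$ with $v\in\partial^\infty f(x)$. By [16, 8.47], each nonzero one is a limit of vectors $\beta_j(u_j,-1)$ with $\beta_j>0$, $u_j\in\partial_pf(x_j)$ and $(x_j,f(x_j))\to(x,f(x))$. Passing to the limit in (2.1), we see that every limiting normal $(v,-\beta)$ satisfies (2.3).

Conversely, (2.3) makes $(v,-\beta)$ a regular normal. It also gives $v\in\partial_pf(x)$ if $\beta=1$, and $v\in N_f(x)$ if $\beta=0$. Finally, $v\in N_f(x)$ always implies $(v,0)\in K_f(x)$. The last assertion follows from (2.3) with $\beta=0$. □

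In particular, if $\partial f(x)$ is nonempty then its lineality space is $L_f(x)$. It follows that $\partial f(x)=\mathbb R^n$ exactly when $x$ is isolated in $\operatorname{dom}f$, and in that case $f$ is convex near $x$.

**Theorem 2.1.** *For $\bar x\in\operatorname{dom}f$ the following are equivalent.*

(a) *$f$ is primal lower-nice at $\bar x$.*

(b) *Near $\bar x$ one has $f=g\circ F$, where $g$ is convex on $\mathbb R^{n+1}$, $F(x)=(x,-|x|^2/2)$, and (2.2) holds.*

(c) *Near $\bar x$ one has $f=g\circ F$, where $g$ is convex on some $\mathbb R^m$, $F$ is of class $C^{1,1}$, and (2.2) holds.*

*Proof.* (a) ⇒ (b). A translation of $x$ changes $F$ by an invertible affine mapping, so we may take $\bar x=0$. Choose $r<\min\{1,1/(4c)\}$ with $\operatorname{cl}B_r\subset U$, and let $f_0=f+\delta_{\operatorname{cl}B_r}$. The quadratic conjugate of $f_0$ is
$$h(z,t)=\sup_x\{\langle z,x\rangle-(t/2)|x|^2-f_0(x)\},\qquad (z,t)\in\mathbb R^{n+1}.$$
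Put $g=h^*$. Then $\operatorname{epi}g$ is the closed convex hull of the points $(F(x'),\alpha')$ with $(x',\alpha')\in\operatorname{epi}f_0$.

Let $\varepsilon=r/4$, $|x|<\varepsilon$ and $\alpha>f(0)-\varepsilon$. Suppose that $d=\operatorname{dist}((x,\alpha),\operatorname{epi}f)$ is positive. Comparison with $(0,\max\{\alpha,f(0)\})$ gives $d<r/2$. Let $(p,\gamma)$ be a nearest point, so that $|p|<r$, and write $(x,\alpha)-(p,\gamma)=d(v,-\beta)$.

The unit vector $(v,-\beta)$ is a regular normal at $(p,\gamma)$. If $\gamma>f(p)$, then $\beta=0$ and $(v,0)$ is also a regular normal at $(p,f(p))$. In either case $(v,\beta)\in K_f(p)$ and $\beta\gamma=\beta f(p)$. Consider the affine function
$$\lambda(x',s,\alpha')=\langle v,x'-p\rangle-\beta(\alpha'-\gamma)-2c\big(|p|^2-2\langle p,x'\rangle-2s\big).$$
For $s=-|x'|^2/2$ the last parenthesis equals $|x'-p|^2$. Hence $\lambda\le0$ on $\operatorname{epi}g$ by (2.3), while
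$$\lambda(F(x),\alpha)\ge d-2cd^2\ge d/2.$$
Since $|\nabla\lambda|\le1+6c$, we get (2.2) with $\kappa=2(1+6c)$.

Clearly $g\circ F\le f$ on $B_r$. For $x$ near $0$ we have $f(x)>f(0)-\varepsilon$, and (2.2) gives $g(F(x))>\alpha$ whenever $f(0)-\varepsilon<\alpha<f(x)$. Thus $f=g\circ F$ near $0$.

(b) ⇒ (c) is trivial.

(c) ⇒ (a). We show that for $x$ near $\bar x$, every $u\in\partial_pf(x)$ can be written as
$$u=\nabla F(x)^*y,\qquad y\in\partial g(F(x)),\quad |y|\le\kappa(1+|u|).\tag{2.4}$$
Then $f(x')-f(x)\ge\langle y,F(x')-F(x)\rangle$, and Taylor's formula gives (2.1).

The unit normal $\omega=(u,-1)/\sqrt{1+|u|^2}$ is a regular subgradient of $\operatorname{dist}(\cdot,\operatorname{epi}f)$ at $(x,f(x))$ by [16, 8.53]. Both sides of (2.2) vanish at this point, so $\omega$ is a regular subgradient of the right side. The chain rule for a finite convex outer function gives $\omega=(\nabla F(x)^*y_0,-\beta_0)$, where $(y_0,-\beta_0)$ is normal to $\operatorname{epi}g$ at $(F(x),f(x))$ and has length at most $\kappa$. Take $y=y_0/\beta_0$. □

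We now turn to changes of variables, which we construct for a whole sequence at once.

**Theorem 2.2.** *Let $f,f_1,f_2,\dots$ satisfy (2.1) with the same $c$ on a ball $U$ centered at $\bar x\in\operatorname{dom}f$, and let $f_\nu$ epi-converge to $f$ on $U$. Assume that*

(i) *$0\notin\partial f(\bar x)$;*

(ii) *$\dim L_{f_\nu}(x)\ge\dim L_f(\bar x)$ for all $\nu$ and all $x\in U\cap\operatorname{dom}f_\nu$.*

*Then there is a ball $W$ about $\bar x$ such that, for all large $\nu$,*
$$f_\nu=g_\nu\circ\Phi_\nu\quad\text{on }W,$$
*with $g_\nu$ convex on $\mathbb R^n$ and $\Phi_\nu$ a diffeomorphism of $W$ onto an open set. The $C^{1,1}$ norms of $\Phi_\nu$ and $\Phi_\nu^{-1}$ are bounded, and $g_\nu$ epi-converges on an open convex set containing all the sets $\Phi_\nu(W)$.*

*If $L_f(\bar x)=\{0\}$, then (ii) is automatic, and all $\Phi_\nu$ can be taken equal to the inverse of one quadratic polynomial mapping.*

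Unless $\bar x$ is isolated in $\operatorname{dom}f$, assumption (i) can be arranged by subtracting one linear function from all the functions. The proof uses two lemmas. We take $\bar x=0$, put $L=L_f(0)$ and $T=L^\perp$, and let $\pi$ be the orthogonal projection onto $T$.

**Lemma 2.1.** *Let $f$ and $f_\nu$ be as in the first sentence of Theorem 2.2.*

(a) *If $\nu_j\to\infty$, $x_j\to0$ and $K_{f_{\nu_j}}(x_j)\ni(v_j,\beta_j)\to(v,\beta)$, then $(v,\beta)\in K_f(0)$.*

(b) *If $0\notin\partial f(0)$, there is $e\in T$ such that $\langle v,e\rangle\ge2(|v|+\beta)$ for all $(v,\beta)\in K_f(0)$ with $v\in T$.*

*Proof.* (a) Given $x'\in U\cap\operatorname{dom}f$, choose $x_j'\to x'$ with $f_{\nu_j}(x_j')\to f(x')$. Pass to the limit in (2.3), using $\beta_j\ge0$ and $\liminf f_{\nu_j}(x_j)\ge f(0)$.

(b) Consider the compact set of pairs $(v,\beta)\in K_f(0)$ with $v\in T$ and $|v|+\beta=1$. By separation, it suffices to show that $0$ is not a convex combination of their first components. Suppose $\sum\lambda_iv_i=0$ with all $\lambda_i>0$. Then $(0,\sum\lambda_i\beta_i)\in K_f(0)$, so every $\beta_i$ is zero, because $0\notin\partial f(0)$. Hence $\pm v_1\in N_f(0)$. The unit vector $v_1$ then lies in $L\cap T$, which is impossible. □

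The next lemma bends the coordinates by a quadratic term. For sets, bending in an interior direction is a known device; see [6, Proposition 3.12] and [7]. Here the gain is linear in the subgradient, so it matches the loss allowed in (2.1).

**Lemma 2.2.** *Let $\phi$ satisfy (2.1) on $B_r$, and let $e_0,\dots,e_p$ be vectors such that*
$$\max_i\langle u,e_i\rangle\ge1+|u|\qquad\text{for all }x\in B_r,\ u\in\partial_p\phi(x).$$
*Put $\Theta_i(y)=y+4c|y|^2e_i$. There is $\rho\in(0,r)$, depending only on $c$, $r$ and the $e_i$, with the following property. If $\operatorname{dom}\phi$ meets $B_\rho$, then there are convex functions $g_i$ with*
$$\phi=\max_i\,g_i\circ\Theta_i^{-1}\quad\text{on }B_\rho,$$
*where $\Theta_i^{-1}$ is the local inverse at $0$.*

*Proof.* Let $E=\max|e_i|$ and choose $0<s\le r$ with $16cEs\le1$. On $B_s$ we have $\|\nabla\Theta_i-I\|\le1/2$. So $\Theta_i$ is a diffeomorphism there, it distorts distances by a factor of at most $2$, and its image contains $B_{s/2}$.

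Let $x=\Theta_i(y)\in B_{s/2}$ and let $u\in\partial_p\phi(x)$ satisfy $\langle u,e_i\rangle\ge1+|u|$. Define the affine function
$$\lambda(y')=\phi(x)+\langle u,\nabla\Theta_i(y)(y'-y)\rangle .$$
Because $\Theta_i$ is quadratic, for $x'=\Theta_i(y')\in B_{s/2}$ we have exactly
$$\lambda(y')=\phi(x)+\langle u,x'-x\rangle-4c\langle u,e_i\rangle|y'-y|^2 .$$
Together with (2.1), this gives
$$\phi(x)+\langle u,x'-x\rangle-16cE|u||x'-x|^2\le\lambda(y')\le\phi(x').\tag{2.5}$$
Let $g_i$ be the supremum of all these functions $\lambda$ and of the constant $\inf_{B_{s/2}}\phi$. Then $g_i\circ\Theta_i^{-1}\le\phi$ on $B_{s/2}$.

For the reverse inequality let $\rho=s/16$ and $x'\in B_\rho$. Let $x_j$ minimize $\phi+(j/2)|\cdot-x'|^2$ over $\operatorname{cl}B_{s/4}$. Comparison with a point of $B_\rho\cap\operatorname{dom}\phi$ shows that $|x_j-x'|<s/8$ for large $j$. Hence $x_j$ is an interior point, and $j(x'-x_j)\in\partial_p\phi(x_j)$. The left inequality in (2.5) now yields
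$$\max_ig_i(\Theta_i^{-1}(x'))\ge\phi(x_j)+(j/2)|x_j-x'|^2 .$$
By lower semicontinuity the right side tends to $\phi(x')$, whether this value is finite or not. □

*Proof of Theorem 2.2.* Write $x=(y,z)\in T\times L$ and take $e$ from Lemma 2.1(b). Note that $T\neq\{0\}$ by (i).

*Claim 1.* There is $r\le1/(16c)$, with $B_r\subset U$, such that the following holds for all large $\nu$ and all $x\in B_r\cap\operatorname{dom}f_\nu$. Every $u\in T\cap\partial f_\nu(x)$ satisfies $\langle u,e\rangle\ge1+|u|$, and $L_{f_\nu}(x)^\perp$ is the graph of a linear mapping $A_\nu(x):T\to L$ of norm at most $1/2$.

*Proof of Claim 1.* Otherwise one of the assertions fails along sequences $\nu_j\to\infty$ and $x_j\to0$. If the first fails for $u_j$, a cluster point of $(u_j,1)/(1+|u_j|)$ contradicts Lemma 2.1. As for the second, Lemma 2.1(a) shows that every subsequential limit of the subspaces $L_{f_{\nu_j}}(x_j)$ lies in $L$. By (ii) it equals $L$, so the second assertion holds for large $j$. This proves Claim 1.

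For a unit vector $w\in L$, the vector $(-A_\nu(x)^*w,w)$ lies in $L_{f_\nu}(x)$. So for $x,x'\in B_r\cap\operatorname{dom}f_\nu$, inequality (2.3) gives
$$|z'-z-A_\nu(x)(y'-y)|\le2c|x'-x|^2\le\tfrac14(|y'-y|+|z'-z|).$$
Consequently
$$|z'-z|\le|y'-y|,\qquad |z'-z-A_\nu(x)(y'-y)|\le4c|y'-y|^2.\tag{2.6}$$
Thus $B_r\cap\operatorname{dom}f_\nu$ is the graph of a $1$-Lipschitz mapping $\zeta_\nu$ defined on a subset of $T$. By epi-convergence these graphs contain points tending to $0$. For large $\nu$ we therefore have $|\zeta_\nu(y)|<r/2$ wherever $|y|<r/4$ and $\zeta_\nu(y)$ is defined.

Define the lower semicontinuous function $\tilde f_\nu(y)=\min_{|z|\le r/2}f_\nu(y,z)$, and define $\tilde f$ from $f$ in the same way. For $(y,z)\in B_r$ with $|y|<r/4$,
$$f_\nu(y,z)=\begin{cases}\tilde f_\nu(y)&\text{if }\tilde f_\nu(y)<\infty\text{ and }z=\zeta_\nu(y),\\+\infty&\text{otherwise.}\end{cases}\tag{2.7}$$
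On $T\cap B_{r/4}$ the functions $\tilde f_\nu$ epi-converge to $\tilde f$. The lower inequality follows from compactness in $z$, and the upper one by projecting a sequence along which $f_\nu$ converges to $f$.

If $|y|<r/4$ and $u\in\partial_p\tilde f_\nu(y)$, then $(u,0)\in\partial_pf_\nu(y,\zeta_\nu(y))$ by (2.7). Hence $\langle u,e\rangle\ge1+|u|$, and by (2.6) the function $\tilde f_\nu$ satisfies (2.1) with constant $2c$. Apply Lemma 2.2 in $T$ with $p=0$ and $\Theta(y)=y+8c|y|^2e$. We obtain $\rho>0$, independent of $\nu$, and convex functions $\tilde g_\nu$ with
$$\tilde g_\nu=\tilde f_\nu\circ\Theta\quad\text{on }V=T\cap B_{\rho/2}.$$
Let $D_\nu=V\cap\operatorname{dom}\tilde g_\nu$, a convex set, and let $\psi_\nu=\zeta_\nu\circ\Theta$ on $D_\nu$.

*Claim 2.* For large $\nu$, the mappings $\psi_\nu$ extend to $T$ with bounded $C^{1,1}$ norms, and with derivative $J_\nu(y)=A_\nu(\Theta(y),\psi_\nu(y))\nabla\Theta(y)$ on $D_\nu$.

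*Proof of Claim 2.* The tangent vectors to $\operatorname{dom}f$ at $0$ span $T$, and $\Theta^{-1}\circ\pi$ has derivative $\pi$ at $0$. So there are points of $\operatorname{dom}f$, arbitrarily near $0$, whose images under $\Theta^{-1}\circ\pi$ form a basis of $T$. These images and the origin are limits of points of $D_\nu$. By convexity, $D_\nu$ contains a fixed ball, of radius $\eta$ say, for all large $\nu$.

By (2.6) there is $M$, independent of $\nu$, such that
$$|\psi_\nu(y')-\psi_\nu(y)-J_\nu(y)(y'-y)|\le M|y'-y|^2\quad\text{for }y,y'\in D_\nu .$$
Let $t=|y'-y|>0$. Shrinking the fixed ball toward $y$ by the factor $t/\rho$ gives a ball in $D_\nu$ of radius $\eta t/\rho$, lying within distance $t$ of $y$. On that ball the affine approximations of $\psi_\nu$ at $y$ and at $y'$ differ by at most $5Mt^2$. Hence
$$\|J_\nu(y')-J_\nu(y)\|\le(5M\rho/\eta)|y'-y| .$$
Both estimates pass to $\operatorname{cl}D_\nu$. By Whitney's theorem [18, Chapter VI, Theorem 4], bounded data on a closed set satisfying these two estimates extend to a $C^{1,1}$ mapping, with norm controlled by the constants and the dimension. This proves Claim 2.

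Finally, let $W=B_{\rho/4}$ and put
$$\Phi_\nu(y,z)=\big(\Theta^{-1}(y),\,z-\psi_\nu(\Theta^{-1}(y))\big),\qquad g_\nu(y,z)=\tilde g_\nu(y)+\delta_{\{0\}}(z).\tag{2.8}$$
By (2.7), $f_\nu=g_\nu\circ\Phi_\nu$ on $W$. The inverse of $\Phi_\nu$ is $(y,z)\mapsto(\Theta(y),z+\psi_\nu(y))$, and $g_\nu$ epi-converges on $V\times L$. If $L=\{0\}$, then $\Phi_\nu=\Theta^{-1}$. □

We can now prove the main theorem. Let $P(x)$ denote the orthogonal projection onto $L_f(x)$.

**Theorem 2.3 (Characterization of amenability).** *For $\bar x\in\operatorname{dom}f$ the following are equivalent.*

(a) *$f$ is $C^2$-amenable at $\bar x$.*

(b) *$f$ is primal lower-nice at $\bar x$, and on $\operatorname{dom}f$ near $\bar x$ the mapping $P$ agrees with a $C^1$ matrix-valued function.*

(c) *For some $a\in\mathbb R^n$, the function $f-\langle a,\cdot\rangle$ is convex in $C^2$ coordinates at $\bar x$.*

*The equivalence also holds with $C^{1,1}$ in place of $C^2$ in (a) and (c), if the condition on $P$ is replaced by constancy of $\dim L_f$ on $\operatorname{dom}f$ near $\bar x$. In both versions, when the conditions hold, every $a\notin\partial f(\bar x)$ can be used in (c).*

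*Proof.* (c) ⇒ (a). If $f=g\circ\Phi+\langle a,\cdot\rangle$, use the inner mapping $x\mapsto(\Phi(x),\langle a,x\rangle)$ and the outer function $(y,s)\mapsto g(y)+s$. The b.c.q. holds because $\nabla\Phi(\bar x)$ is invertible.

(a) ⇒ (b). The b.c.q. persists at points of $\operatorname{dom}f$ near $\bar x$. At those points the chain rule [16, 10.6 and 8.12] gives
$$\partial f(x)=\nabla F(x)^*\partial g(F(x)),\qquad \partial^\infty f(x)=\nabla F(x)^*N_g(F(x)).$$
We recall Poliquin's argument for (2.4). If (2.4) failed for every $\kappa$ and every neighborhood, there would be $x_j\to\bar x$ and $y_j\in\partial g(F(x_j))$ with $|y_j|>j(1+|\nabla F(x_j)^*y_j|)$. Divide the subgradient inequality by $|y_j|$ and use that $g$ is locally bounded below. Any cluster point of $y_j/|y_j|$ then violates the b.c.q. So (2.4) holds and $f$ is primal lower-nice.

Let $Y=(\operatorname{dom}g-\operatorname{dom}g)^\perp$. This is the lineality space of every normal cone to $\operatorname{dom}g$. If $v\in L_f(x)$, then $v=\nabla F(x)^*y_1=-\nabla F(x)^*y_2$ with $y_1,y_2\in N_g(F(x))$. The b.c.q. forces $y_1+y_2=0$, so $y_1\in Y$. Therefore
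$$L_f(x)=\nabla F(x)^*Y .$$
The b.c.q. also makes $\nabla F(x)^*$ injective on $Y$ for $x$ near $\bar x$. Hence $\dim L_f$ is constant, and the projection onto $\nabla F(x)^*Y$ is $C^1$ when $F$ is $C^2$.

(b) ⇒ (c). If $\partial f(\bar x)=\mathbb R^n$, then $f$ is already convex near $\bar x$. Otherwise take any $a\notin\partial f(\bar x)$ and replace $f$ by $f-\langle a,\cdot\rangle$. In both versions $\dim L_f=\operatorname{trace}P$ is constant near $\bar x=0$. Theorem 2.2, applied to the constant sequence, gives the $C^{1,1}$ version.

For the $C^2$ version we improve the extension $\psi$ in (2.8), dropping the index $\nu$. Write $P$ in blocks relative to $T\times L$. Since $\ker P(x)$ is the graph of $A(x)$, we have $A=-P_{22}^{-1}P_{21}$ near $0$. So $A$ is the restriction of a $C^1$ mapping $\tilde A$. The mapping
$$J(y)=\tilde A(\Theta(y),\psi(y))\nabla\Theta(y)$$
is then $C^1$ on a full neighborhood of $0$ in $T$.

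Let $D_0$ be the closure of the intersection of $D$ with a small ball about $0$. It is a compact convex set with interior points, and $\nabla\psi=J$ on it. Thus $\nabla J$ is symmetric on $\operatorname{int}D_0$, and by continuity on $D_0$. Integration along segments shows that the Taylor remainders of the field $(\psi,J,\nabla J)$ are $o(|y'-y|^2)$, $o(|y'-y|)$ and $o(1)$, uniformly on $D_0$. By Whitney's theorem [19], such a field is the $2$-jet of a $C^2$ mapping on $T$. Use this mapping for $\psi$ in (2.8), on a smaller neighborhood. □

**Corollary 2.1.** *Let $f$ satisfy (2.1) on $U$.*

(a) *$f$ is $C^{1,1}$-amenable on a relatively open dense subset of $U\cap\operatorname{dom}f$.*

(b) *Near any $\bar x\in U\cap\operatorname{dom}f$, the function $f$ is the maximum of $\ell+1$ functions that are $C^2$-amenable at $\bar x$, where $\ell=\dim L_f(\bar x)$.*

*Proof.* (a) An upper semicontinuous function with finitely many values is locally constant on an open dense set.

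(b) We may assume that $\bar x=0$ and $0\notin\partial f(0)$. Choose vertices $w_0,\dots,w_\ell$ of a simplex in $L$ such that $\max_i\langle z,w_i\rangle\ge2|z|$ on $L$. If $(v,\beta)\in K_f(0)$, then also $(\pi v,\beta)\in K_f(0)$. With $e$ from Lemma 2.1(b) we get
$$\max_i\langle v,e+w_i\rangle\ge2(|v|+\beta).$$
By Lemma 2.1(a), the vectors $e_i=e+w_i$ satisfy the hypothesis of Lemma 2.2 on a small ball. □

Part (b) is related to the covering of the boundary of a set of positive reach by finitely many semiconcave hypersurfaces [13, Theorem 5.9]. Both parts are sharp. For (a), take the indicator of the graph of a $C^{1,1}$ function on $\mathbb R$ that is $C^2$ on no interval. It is primal lower-nice and nowhere $C^2$-amenable. For (b) we have the following example.

**Example 2.1.** Let $1\le\ell<n$ and let $f=\delta_\Omega$, where
$$\Omega=\{(y,z)\in\mathbb R^{n-\ell}\times\mathbb R^\ell:|z|\le|y|^2\}.$$
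The normals at a boundary point $x=(y,z)$ are the nonnegative multiples of the vectors $v=(-2y,w)$ with $|w|=1$ and $\langle w,z\rangle=|y|^2$. For $x'\in\Omega$ we have $\langle v,x'-x\rangle\le|y'-y|^2$, so (2.1) holds with $c=1$. The dimension of $L_f$ is $\ell$ at the origin and $0$ elsewhere. Hence no $C^{1,1}$ representation satisfies the b.c.q. at $0$.

Suppose that $f=\max_i f_i$ near $0$, with finitely many $f_i$, each $C^{1,1}$-amenable at $0$. Since $\operatorname{dom}f_i$ contains $\Omega$ locally, Theorem 2.3 shows that $N_{f_i}(0)$ is pointed. Each boundary point $(y,|y|^2w)$ near $0$, with $y\ne0$, is a boundary point of some $\operatorname{dom}f_i$. That set is locally diffeomorphic to a convex set, so it has a nonzero normal there, necessarily a positive multiple of $(-2y,w)$.

Letting $y\to0$, we see that the cones $N_{f_i}(0)$ cover $\{0\}\times\mathbb R^\ell$. This takes at least $\ell+1$ pointed cones, because $\ell$ open half-spaces through the origin cannot cover $\mathbb R^\ell\setminus\{0\}$.

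We next consider critical points. For a primal lower-nice function, the condition $0\in\operatorname{int}\partial f(\bar x)$ says that $\bar x$ is a *sharp* local minimizer, that is, $f(x)\ge f(\bar x)+\gamma|x-\bar x|$ near $\bar x$ for some $\gamma>0$.

**Theorem 2.4.** *If $f$ is $C^{1,1}$-amenable at $\bar x$ and $0\in\operatorname{int}\partial f(\bar x)$, then $f$ is convex in $C^{1,1}$ coordinates at $\bar x$.*

The subgradients now point in all directions, so no single direction of bending will do. We use a Gaussian form of the classical smoothing of support functions [17, §3.4]. For a finite sublinear function $\phi$ and $0<\tau\le1$, put
$$\phi_\tau(y)=\mathbb E\,\phi(y+\tau|y|\xi)=\mathbb E\,\phi(y+\tau\Gamma y),$$
where the vector $\xi$ and the matrix $\Gamma$ have independent standard Gaussian entries. The function $\phi_\tau$ is sublinear and is $C^\infty$ off the origin. Its Lipschitz constant is bounded independently of $\tau$, and $\phi_\tau\to\phi$ uniformly on the unit sphere as $\tau\to0$.

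**Lemma 2.3.** *Given $M,\varepsilon>0$, for all small $\tau$ one has*
$$\nabla^2\phi_\tau(y)[w,w]\ge M\,|\langle\nabla\phi_\tau(y)-u,w\rangle|-\varepsilon$$
*for all unit vectors $y,w$ and all $u\in\partial\phi(y)$.*

*Proof.* Suppose the inequality fails along $\tau_j\to0$, with data $y_j$, $w_j\to w$ and $u_j\to u$. Then the nonnegative numbers $\nabla^2\phi_{\tau_j}(y_j)[w_j,w_j]$ are bounded, and
$$|\langle\nabla\phi_{\tau_j}(y_j)-u_j,w_j\rangle|\ge\varepsilon/M .$$
The convex functions $\phi^j(\eta)=[\phi(y_j+\tau_j\eta)-\phi(y_j)]/\tau_j$ are uniformly Lipschitz and vanish at $0$. We may assume that they converge locally uniformly to a convex function $\phi^\infty\ge\langle u,\cdot\rangle$. Now
$$[\phi_{\tau_j}(y_j+\tau_j\eta)-\phi(y_j)]/\tau_j=\mathbb E\,\phi^j(\eta+|y_j+\tau_j\eta|\,\xi).$$
Near $\eta=0$ the functions $|y_j+\tau_j\eta|$ tend to $1$ in $C^2$. Differentiating the Gaussian kernel, we see that the right side converges in $C^2$ near $0$ to $G(\eta)=\mathbb E\,\phi^\infty(\eta+\xi)$. Therefore
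$$\nabla\phi_{\tau_j}(y_j)\to\nabla G(0),\qquad \nabla^2G(0)[w,w]=\lim\tau_j\nabla^2\phi_{\tau_j}(y_j)[w_j,w_j]=0 .$$
The distribution $\partial_w^2\phi^\infty$ is a nonnegative measure with zero Gaussian integral, so it vanishes. Thus $\phi^\infty$ is affine on every line parallel to $w$. Since $\phi^\infty\ge\langle u,\cdot\rangle$, its slope on each such line is $\langle u,w\rangle$. Hence $\langle\nabla G(0)-u,w\rangle=0$, a contradiction. □

*Proof of Theorem 2.4.* By Theorem 2.3 we may change variables so that $\bar x=0$ and $\operatorname{dom}f$ is convex near $0$. It suffices to treat the restriction of $f$ to the span of this convex set, which we may assume is not $\{0\}$. So we may suppose that $f$ satisfies (2.1), that $N_f(0)$ is pointed, and that $\operatorname{cl}B_\gamma\subset\partial f(0)$ for some $\gamma>0$.

Let $C$ be the polar cone of $N_f(0)$. Let $Z$ be the compact set of all $(y,w,v,\beta)$ such that
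$$|y|=|w|=1,\quad y\in C,\quad (v,\beta)\in K_f(0),\quad |v|+\beta=1,$$
$$\langle v,y\rangle\ge\beta\langle u,y\rangle\quad\text{for all }u\in\partial f(0).$$
On $Z$ we have $\langle v,y\rangle\ge\gamma\beta$.

Take $b\in\operatorname{int}C$, so that $\langle v,b\rangle<0$ at the points of $Z$ where $\beta=0$. By compactness, after multiplying $b$ by a small positive number, there are $\beta_1,\mu>0$ such that
$$\langle v,b\rangle\le\beta/4\ \text{ on }Z,\qquad\langle v,b\rangle\le-\mu\ \text{ on }Z\cap\{\beta\le\beta_1\}.\tag{2.9}$$

Call $Q:\mathbb R^n\to\mathbb R^n$ *admissible* if it is positively homogeneous of degree two and $C^\infty$ off the origin. Such a mapping is $C^{1,1}$. Define functions on $Z$ by
$$H_Q=\langle v,\nabla^2Q(y)[w,w]\rangle,\qquad q=\langle v,w\rangle^2 .$$

*Claim 1.* There is an admissible $Q$ with $H_Q>0$ on $Z$.

*Proof of Claim 1.* Let $X(y)=y-\varepsilon_0|y|b$ and $Q_0(y)=|y|X(y)$. Then
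$$H_{Q_0}=\langle v,y\rangle(1-\langle y,w\rangle^2)+2\langle y,w\rangle\langle v,w\rangle-2\varepsilon_0\langle v,b\rangle .$$
The first term is nonnegative. It has a positive lower bound on the compact set $\{q=0,\ \beta\ge\beta_1\}$, because there $\langle v,y\rangle>0$ and so $w\ne\pm y$. By (2.9), for small $\varepsilon_0>0$ we have $H_{Q_0}>0$ on $\{q=0\}$ and $\langle v,X(y)\rangle>0$ on $Z$. Fix such an $\varepsilon_0$.

By compactness, $H_{Q_0}+\Lambda q>0$ on $Z$ for some $\Lambda>0$. It therefore suffices to find, for each $\varepsilon>0$, admissible $Q_1$ and $Q_2$ with
$$H_{Q_1}+H_{Q_2}\ge q-3\varepsilon\quad\text{on }Z.\tag{2.10}$$
For small $\varepsilon$ we can then take $Q=Q_0+\Lambda(Q_1+Q_2)$.

The mapping $Q_1$ deals with small $\beta$. Let $\chi=(d_C)_\tau$, where $d_C$ is the distance to $C$, and let $Q_1=\eta\chi X$ with $\eta>0$. By the product rule,
$$H_{Q_1}\ge\eta\langle v,X(y)\rangle\nabla^2\chi(y)[w,w]-\eta M_0,$$
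where $M_0>0$ does not depend on $\tau$. Take $\eta=\varepsilon/M_0$.

When $\beta=0$, the unit vector $v$ is normal to $C$ at $y$, so both $v$ and $0$ belong to $\partial d_C(y)$. Apply Lemma 2.3 to each of them and add, noting that $|\langle v,w\rangle|\ge q$. For small $\tau$ this gives $H_{Q_1}\ge(1+\frac1{2\mu})q-2\varepsilon$ on $\{\beta=0\}$. Fix this $Q_1$. By compactness there is a positive $\beta_0\le\min\{\beta_1,1/\gamma\}$ such that
$$H_{Q_1}\ge-\varepsilon\ \text{ on }Z,\qquad H_{Q_1}\ge\Big(1+\frac1{2\mu}\Big)q-3\varepsilon\ \text{ on }\{\beta\le\beta_0\}.\tag{2.11}$$

To construct $Q_2$, let $\phi$ be the support function of $\partial f(0)\cap\operatorname{cl}B_{1/\beta_0}$. On $Z$ we have $\phi(y)\ge\gamma$ and $\langle v,y\rangle\ge\beta\phi(y)$. With a new parameter $\tau$, put $\theta=\phi_\tau$ and
$$Q_2(y)=\theta(y)\,y-\theta(y)^2\,b .$$
Writing $s=\langle\nabla\theta(y),w\rangle$, we find
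$$H_{Q_2}=\langle v,y-2\theta(y)b\rangle\,\nabla^2\theta(y)[w,w]+R(s),\qquad R(s)=2s\langle v,w\rangle-2s^2\langle v,b\rangle .$$
For small $\tau$ we have $0\le\theta\le3\phi/2$. By (2.9), the coefficient of $\nabla^2\theta$ is then at least $\beta\gamma/4$.

If $\beta\le\beta_0$, then (2.9) gives
$$H_{Q_2}\ge2s\langle v,w\rangle+2\mu s^2\ge-q/(2\mu).$$
This bound does not depend on $\beta_0$, which is the purpose of the term $\theta^2b$.

If $\beta\ge\beta_0$, then $u=v/\beta$ belongs to $\partial f(0)\cap\operatorname{cl}B_{1/\beta_0}$ and maximizes $\langle\cdot,y\rangle$ there. So $u\in\partial\phi(y)$. For $s_0=\langle u,w\rangle$ we have $R(s_0)\ge\frac32\beta s_0^2\ge q$. Both $s$ and $s_0$ are bounded independently of $\tau$. Hence, with $M_1$ independent of $\tau$,
$$H_{Q_2}\ge q+(\beta_0\gamma/4)\nabla^2\theta(y)[w,w]-M_1|s-s_0| .$$
By Lemma 2.3 the right side is at least $q-\varepsilon$ for small $\tau$. Combining the two cases with (2.11) gives (2.10). This proves Claim 1.

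Multiply $Q$ by a constant so that $H_Q\ge11c$ on $Z$. Put $\Psi(y)=y+Q(y)$ and $G=f\circ\Psi$. Near $0$ the mapping $\Psi$ is a $2$-Lipschitz $C^{1,1}$ diffeomorphism, so $G$ is primal lower-nice at $0$.

*Claim 2.* Every sufficiently small $y\ne0$ has a neighborhood on which $\partial G$ is monotone.

*Proof of Claim 2.* We first show that for small $y\ne0$,
$$\langle u,\nabla^2Q(y)[w,w]\rangle\ge10c(1+|u|)\quad\text{for all }u\in\partial f(\Psi(y)),\ |w|=1.\tag{2.12}$$
Suppose this fails for $y_j\to0$, $u_j$ and $w_j$. Let $x_j=\Psi(y_j)$. We may assume that $y_j/|y_j|\to y$, $w_j\to w$ and $(u_j,1)/(1+|u_j|)\to(v,\beta)$. Then $x_j/|x_j|\to y$, so $y$ is tangent to $\operatorname{dom}f$ and lies in $C$. Also $(v,\beta)\in K_f(0)$ by Lemma 2.1(a).

For $u\in\partial f(0)$, two applications of (2.1) give
$$\langle u_j-u,x_j\rangle\ge-c(2+|u|+|u_j|)|x_j|^2 .$$
Dividing by $(1+|u_j|)|x_j|$ and passing to the limit, we obtain $\langle v-\beta u,y\rangle\ge0$. Thus $(y,w,v,\beta)\in Z$. Since $\nabla^2Q$ is homogeneous of degree zero, $H_Q\le10c$ at this point, a contradiction.

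Given a small $y\ne0$, choose a ball about it on which (2.12) holds and $\nabla^2Q$ oscillates by at most $2c$. Let $y_1,y_2$ be in this ball and let $u\in\partial f(\Psi(y_1))$. Taylor's formula gives
$$\langle u,\Psi(y_2)-\Psi(y_1)-\nabla\Psi(y_1)(y_2-y_1)\rangle\ge4c(1+|u|)|y_2-y_1|^2 .$$
With (2.1), it follows that $G(y_2)\ge G(y_1)+\langle\nabla\Psi(y_1)^*u,y_2-y_1\rangle$. This proves Claim 2.

It remains to pass to a full neighborhood of $0$. Choose $r$ so that Claim 2 holds on $B_r\setminus\{0\}$, the function $G$ satisfies (2.1) on $B_{2r}$ with a constant $c'$, and $c'r\le1/4$. For $x\in B_{r/4}$ consider the Moreau–Yosida approximate
$$G^\lambda(x)=\min_{|p|\le r}\{G(p)+|x-p|^2/(2\lambda)\}.$$
Comparison with $p=0$ shows that for small $\lambda$, uniformly in $x$, every minimizer satisfies $|x-p|\le r/2$. Hence $u=(x-p)/\lambda\in\partial G(p)$. For two such pairs, (2.1) yields
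$$\langle x-x',p-p'\rangle\ge\big(1-c'(2\lambda+r)\big)|p-p'|^2\ge\tfrac12|p-p'|^2 .$$
So the minimizer is unique and Lipschitz in $x$, and $G^\lambda$ is $C^1$ with gradient $u$.

Along a segment $x_t$ in $B_{r/4}$, the curves $p_t$ and $u_t$ are Lipschitz. For almost every $t$ we have $\langle\dot u_t,\dot p_t\rangle\ge0$. Where $p_t\ne0$ this follows from Claim 2, and $\dot p_t=0$ almost everywhere on $\{t:p_t=0\}$. Therefore
$$\langle\dot u_t,\dot x_t\rangle=\langle\dot u_t,\dot p_t\rangle+\lambda|\dot u_t|^2\ge0$$
almost everywhere, and $G^\lambda$ is convex on $B_{r/4}$. Letting $\lambda\downarrow0$, we conclude that $G$ is convex there. Take $g=G+\delta_{\operatorname{cl}B_{r/8}}$ and $\Phi=\Psi^{-1}$. □

By Theorems 2.3 and 2.4, if $f$ is $C^{1,1}$-amenable at $\bar x$, then $f-\langle a,\cdot\rangle$ is convex in $C^{1,1}$ coordinates for every $a$ off the boundary of $\partial f(\bar x)$. The next two examples show the limits of these results.

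**Example 2.2.** The function $f(x)=|x|-|x|^2$ is $C^2$-amenable and has a sharp local minimizer at $0$. Suppose that $f=g\circ F$ near $0$, with $F$ a $C^2$ mapping into $\mathbb R^m$, $m\le n$, and with the b.c.q. The range of $\nabla F(0)^*$ contains $\partial f(0)$, which is the closed unit ball. So $m=n$ and $F$ is a local diffeomorphism.

Then $f$ is convex along some curve $x(t)=t\xi+t^2\eta+o(t^2)$ with $|\xi|=1$, namely the preimage of a line. But
$$f(x(t))+f(x(-t))=2|t|-2t^2+o(t^2),$$
which is not convex. Thus $C^{1,1}$ cannot be replaced by $C^2$ in Theorem 2.4. Moreover, the target dimension $n+1$ supplied by Theorem 2.3 is optimal for every $n$.

**Example 2.3.** On $\mathbb R^2$ let
$$f(x)=\max\{|x_1|+x_2^2,\ 3|x_1|-x_2^2\},$$
a maximum of four quadratics. For $|v_1|<1$ the unique minimizer of $f-\langle v,\cdot\rangle$ is $(0,v_2/2)$. So $0$ is a tilt-stable minimizer. Nevertheless $f$ is not convex in any $C^1$ coordinates at $0$.

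Indeed, suppose $f=g\circ\Phi$, normalized so that $\Phi(0)=0$ and $\nabla\Phi(0)=I$. At the four points $(\pm t^2,\pm t)$ the function equals $2t^2$. Put
$$p^\pm=\Phi^{-1}\big(\tfrac12\Phi(\pm t^2,t)+\tfrac12\Phi(\pm t^2,-t)\big).$$
Since $\Phi$ and $\Phi^{-1}$ are $C^1$, we have $p^\pm=o(t)$ and $p_1^+-p_1^-=2t^2+o(t^2)$. Convexity of $g$ gives $f(p^\pm)\le2t^2$, hence $3|p_1^\pm|\le2t^2+o(t^2)$. These estimates are incompatible.

We conclude with second-order differentiation. Recall that $f$ is *twice epi-differentiable* at $x$ relative to $v$ if the quotients
$$\Delta_tf(\xi)=\frac{f(x+t\xi)-f(x)-t\langle v,\xi\rangle}{t^2/2}$$
epi-converge to a proper function $f''_{x,v}$ as $t\downarrow0$. The mapping $\partial f$ is *proto-differentiable* at $x$ relative to $v$ if the sets $t^{-1}(\operatorname{gph}\partial f-(x,v))$ converge.

**Corollary 2.2.** *Let $f$ be $C^2$-amenable at $\bar x$, and write $f=g\circ\Phi+\langle a,\cdot\rangle$ as in Theorem 2.3. For $x$ near $\bar x$ and $v\in\partial f(x)$, let $w$ be the unique solution of $\nabla\Phi(x)^*w=v-a$. Then $f$ is twice epi-differentiable at $x$ relative to $v$ if and only if $g$ is so at $\Phi(x)$ relative to $w$. In that case*
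$$f''_{x,v}(\xi)=g''_{\Phi(x),w}(\nabla\Phi(x)\xi)+\langle w,\nabla^2\Phi(x)[\xi,\xi]\rangle .$$
*The same equivalence holds for proto-differentiability of $\partial f$ and $\partial g$.*

*Proof.* With $\eta_t(\xi)=[\Phi(x+t\xi)-\Phi(x)]/t$ we have
$$\Delta_tf(\xi)=\Delta_tg(\eta_t(\xi))+(2/t)\langle w,\eta_t(\xi)-\nabla\Phi(x)\xi\rangle .$$
Uniformly on bounded sets, $\eta_t\to\nabla\Phi(x)$, $\eta_t^{-1}\to\nabla\Phi(x)^{-1}$, and the last term tends to $\langle w,\nabla^2\Phi(x)[\xi,\xi]\rangle$. This proves the first assertion and the formula.

For the second assertion, the $C^1$ diffeomorphism
$$(x,v)\mapsto\big(\Phi(x),(\nabla\Phi(x)^*)^{-1}(v-a)\big)$$
locally carries $\operatorname{gph}\partial f$ onto $\operatorname{gph}\partial g$. Such a mapping preserves convergence of the rescaled graphs. □

In particular, for $C^2$-amenable functions the equivalence in [11, Theorem 2.2] follows from Rockafellar's theorem for convex functions [15] by a change of variables. One convex function on $\mathbb R^n$ serves for all nearby points and for all their subgradients, however large.
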